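# Learning From Pairwise Comparisons in the BTL Model With Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of qualities $w_1,\dots,w_n$ in the Bradley-Terry-Luce model when every edge of a fixed graph is compared $k$ times. Hendrickx, Olshevsky and Saligrama found the minimax rate up to a constant factor, for $k$ beyond a threshold that depends on the graph and on the ratios between the weights. They conjectured that the same formula gives the sample complexity.

We prove a finite-sample bound with the optimal leading constant and no restriction on the weight ratios. Our polynomial-time method estimates the ratio of two weights efficiently once the Fisher information for that pair exceeds $n$ times a polylogarithmic factor, even if other items cannot be estimated at all. We also show that the exponent of $n$ is optimal. In particular, for arbitrary weights the conjecture fails by a factor $n^{1-o(1)}$.

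## 1. Introduction

Comparison data often mix close contests with lopsided ones. A sports database contains games between rivals as well as games between professionals and amateurs. A lopsided comparison is informative only through its rare upsets, but many such comparisons may be the only link between two groups of strong items.

In the Bradley-Terry-Luce (BTL) model (Bradley & Terry, 1952), item $i$ has a weight $w_i>0$ and beats item $j$ with probability $w_i/(w_i+w_j)$. We observe $k$ independent comparisons on each edge of a connected simple graph $G=(\{1,\dots,n\},E)$, with $n\ge2$. Only the direction of $w$ is identifiable, so the loss is
$$\sin^2(\hat w,w)=\inf_a \frac{\|a\hat w-w\|_2^2}{\|w\|_2^2}.$$

This loss gives little importance to very weak items. One might therefore hope for guarantees that do not depend on the largest weight ratio $b=\max_{i,j}w_i/w_j$. We obtain such a guarantee and determine its worst-case cost in terms of $n$.

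### 1.1. Previous work

Negahban et al. (2017) and Shah et al. (2016) bounded the error on general graphs through spectral gaps. Hendrickx et al. (2019) showed that effective resistance governs the error for large $k$.

Our starting point is Hendrickx et al. (2020). They analyzed least squares with empirical edge weights and proved matching local minimax bounds, up to absolute constants, for sufficiently large $k$. Their threshold depends on $b$, and they note that it scales at least as $\max(|E|,n^2/R_{\rm avg})$, where $R_{\rm avg}$ is the average resistance of $G$. They asked when the rate takes effect, and conjectured that it also describes the sample complexity.

Later work has mostly concerned the maximum likelihood estimator (MLE). Bong and Rinaldo (2022) bounded its error through the Fisher matrix. Chen (2023) obtained pairwise resistance bounds, up to logarithmic and weight-ratio factors, under a compatibility condition on all edges. Yang and Ma (2026) proved entrywise bounds when $k$ times the algebraic connectivity of $G$ is at least $Cb^2\log n$.

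Han et al. (2026) proved pairwise resistance bounds and asymptotic normality for bounded $b$, under spectral gap conditions. In the notation below, one form of their remainder for the pair $(i,j)$ is $bnR_{ij}/k$. This is negligible compared with the standard deviation $\sqrt{R_{ij}/k}$ when $k/R_{ij}\gg b^2n^2$.

All these results impose a condition on the whole instance, which a single sufficiently weak item can violate. Several of them cover $k=1$ on dense graphs with bounded $b$, and we do not improve on them in that regime.

### 1.2. Our contribution

Put $\theta=\log w$. For an edge $e=(i,j)$, let $p_e=w_i/(w_i+w_j)$ and $c_e=p_e(1-p_e)$. Let $L$ be the Laplacian with conductances $c_e$, and let $R_{ij}$ be its effective resistances. The Fisher matrix is $kL$, and $R_{ij}/k$ is the Cramér-Rao bound for $\theta_i-\theta_j$. Define
$$\pi_i=\frac{w_i^2}{\|w\|_2^2},\qquad T(w)=\sum_{i<j}\pi_i\pi_jR_{ij}.$$
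Then $T(w)/k$ is the rate derived in the proofs of Hendrickx et al. (2020). Their theorem statements use a different matrix, which needs a correction explained in Section 3.

Fix $\varepsilon,\delta\in(0,1/2]$. With $C_0$ a large absolute constant, set
$$\tau=\varepsilon/C_0,\qquad \ell=\lceil\tau^{-1}\log(nk/\delta)\rceil,\qquad K=\ell^{47},$$
$$W=\min\Big\{Kn,\ \sum_{e:\,kc_e<K}kc_e\Big\}.$$
Call a pair $(i,j)$ *resolved* if $R_{ij}\le\tau k/(1+W)$. Let $\beta$ be the sum of $\pi_i\pi_j$ over unresolved ordered pairs.

The rough direction of $w$ must also be identifiable. To express this, write
$$h^2(p,p')=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2.$$
Let $\Delta(w)$ be the infimum of $\sum_eh^2(p_e,p'_e)$ over weight vectors $w'$ with $|\sin(w',w)|>1/2$.

**Theorem 1.** *Let $G$, $w$ and $k\ge1$ be arbitrary, and suppose that one of the following holds:*

- *(a) every pair is resolved;*
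- *(b) $k\ge K\max\{1,n/\Delta(w)\}$;*
- *(c) the estimator is given a fixed vector $u$ with $|\sin(u,w)|\le1/2$.*

*Then Algorithm 1, which runs in time polynomial in $n,k,\ell$, satisfies*
$$E\big[\sin^2(\hat w,w)\big]\le(1+\varepsilon)\frac{T(w)}k+25\beta+\delta. \tag{1}$$

**Theorem 2.** *Let $\alpha\in(0,1)$, $n\ge n_0(\alpha)$ and $k\ge n^2$. There are a connected graph on at most $n$ vertices, a vector $u$, and a finite set $\mathcal W$ of weight vectors such that*
$$|\sin(u,w)|\le\tfrac12\quad\text{and}\quad \frac{T(w)}k\le n^{-1+\alpha}\qquad\text{for all }w\in\mathcal W,$$
*while every estimator has $\max_{w\in\mathcal W}E[\sin^2(\hat w,w)]\ge10^{-4}$.*

Cases (a) and (b) use no side information. Case (c) is a local minimax statement over a neighborhood of fixed radius $30^\circ$. Section 3 shows that some assumption of this kind is necessary. We draw three consequences.

**The optimal constant at an explicit sample size.** Let $R_{\max}=\max_{i,j}R_{ij}$. Since $c_e\ge1/(4b)$, case (a) holds whenever
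$$k\ge\min\{\,4bK+R_{\max}/\tau,\ \ 2KnR_{\max}/\tau\,\}.$$
The risk is then at most $(1+\varepsilon)T(w)/k+\delta$, and $\delta$ can be any inverse polynomial in $nk$ at logarithmic cost. The quantity $T(w)/k$ is the trace of the Cramér-Rao bound for $w/\|w\|_2$. Hence the constant one cannot be lowered, by the local asymptotic minimax theorem (van der Vaart, 1998, Section 8.7).

**A threshold for each pair.** Suppose that $k/R_{ij}\ge W/\tau$, for which $k/R_{ij}\ge Kn/\tau$ always suffices. Condition on the preliminary stage of the algorithm. With probability $1-\delta$, the error in $\theta_i-\theta_j$ is a centered sum of independent terms, of variance at most $(1+\varepsilon)R_{ij}/k$, plus a remainder of size at most $\varepsilon\sqrt{R_{ij}/k}$. This follows from Proposition 8 and Eq. (9). It needs none of (a)–(c), and no assumption about the other pairs.

**Sample complexity.** Markov's inequality gives $\beta\le2(1+W)T(w)/(\tau k)$. Taking $\varepsilon=1/2$ in (1) therefore bounds the risk by
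$$O(1+W)\,T(w)/k+\delta\ \le\ O(Kn)\,T(w)/k+\delta .$$
By Theorem 2, $n$ cannot be replaced by a smaller power of $n$, either here or in the definition of $W$. Thus the local sample complexity can exceed the conjectured value $T(w)$ by a factor $n^{1-o(1)}$, and never by more than $n$ times a polylogarithm of $nk$.

### 1.3. Remainder of this paper

Section 2 describes the method, Section 3 gives three examples, and Section 4 concludes. The proofs follow the references.

## 2. Our approach

Weighted least squares estimates a log-ratio on each edge and then reconciles these estimates. The first step fails when $kc_e\ll1$, because such an edge usually shows no upset. Discarding all these edges can lose order $n^2$ units of Fisher information.

We instead group edges into well-connected *blocks*, estimate the log-weights within each block with negligible bias, and reconcile the blocks by least squares. The edges left out carry at most $W$ units of information.

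Let $\sigma(x)=1/(1+e^{-x})$. For $e=(i,j)$, write $m_e=\mathbf e_i-\mathbf e_j$ and $\nabla_ex=x_i-x_j$. A block $B$ is a connected subgraph together with a pilot vector $\tilde\theta^B$ on its vertices. On $B$, put
$$\tilde p_e=\sigma(\nabla_e\tilde\theta^B),\qquad \tilde c_e=\tilde p_e(1-\tilde p_e),\qquad d_v=\sum_{e\in B,\ e\ni v}\tilde c_e,$$
$$D={\rm diag}(d_v),\qquad \tilde L_B=\sum_{e\in B}\tilde c_em_em_e^T,\qquad y=D^{-1}\sum_{e\in B}(p_e-\tilde p_e)m_e.$$

The residual $y$ lies in $X=\{x:\sum_vd_vx_v=0\}$. Each coordinate of $y$ pools all the edges at a vertex, so it can be estimated even when the individual edges cannot. Our plan is to express $\theta-\tilde\theta^B$ as a power series in $y$.

Let $\Gamma$ be the inverse of $D^{-1}\tilde L_B$ on $X$. For $r\ge2$, define
$$Q_r(x_1,\dots,x_r)=D^{-1}\sum_{e\in B}\frac{\sigma^{(r)}(\nabla_e\tilde\theta^B)}{r!}\Big(\prod_{i=1}^r\nabla_ex_i\Big)m_e .$$
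Define multilinear maps on $X$ by $\Psi_1=\Gamma$ and
$$\Psi_j(x_1,\dots,x_j)=-\Gamma\sum_{r=2}^j\ \sum_{I_1,\dots,I_r}Q_r\big(\Psi_{|I_1|}(x_{I_1}),\dots,\Psi_{|I_r|}(x_{I_r})\big). \tag{2}$$
The inner sum runs over divisions of $1,\dots,j$ into $r$ consecutive nonempty intervals.

The desired series is $\sum_j\Psi_j(y,\dots,y)$. Substituting independent unbiased estimates of $y$ makes each term unbiased. For convergence we need $\|y\|_\infty\le\eta:=\ell^{-20}$, which the algorithm checks while it forms the blocks.

---

**Algorithm 1: Block Least Squares**

**0. Split the data.** Let $s=\lfloor k/\ell^3\rfloor$. If $s=0$, set $H=\emptyset$ and $\tilde\theta=\hat\theta=0$, and go to Step 5. Otherwise reserve the following batches of $s$ comparisons on each edge:

- one pilot batch;
- two test batches for each of $\ell$ rounds, one owned by each endpoint;
- $\ell$ correction batches.

The remaining $k_*\ge(1-4\ell^{-2})k$ comparisons form the main batch.

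**1. Compute pilots.** Maximize the log-likelihood of the pilot batch over $[0,n\ell]^n$ to additive accuracy $1/2$. Round down to multiples of $e^{-\ell}$ to obtain $\tilde\theta$.

Let $F^0_e$ be the win frequency in the pilot batch. Each edge with $sF_e^0(1-F_e^0)\ge\ell^{42}$ becomes a block by itself, with pilot chosen so that $\tilde p_e=F_e^0$. The other edges use the pilot $\tilde\theta$ and form the set $E_1$.

**2. Form blocks.** For $t=1,\dots,\ell$, start with the working edge set $E_t$. Repeatedly apply the first applicable rule below, breaking ties by a fixed order. Degrees and components refer to the current working set with weights $\tilde c$, and isolated vertices are ignored.

- (i) If $sd_v<\ell^{42}$, discard the working edges at $v$.
- (ii) If a component has normalized spectral gap below $\ell^{-2}$, use Cheeger's sweep to find a cut of weight at most $\sqrt2/\ell$ times the smaller volume. Move the cut edges to $E_{t+1}$.
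- (iii) If a vertex $v$ fails the following test, discard its working edges. Divide its working neighbors $j$ into two groups, according to whether the pilot probability $\tilde p_{vj}$ that $v$ beats $j$ is at most $1/2$. The test requires $|\sum_j(F_{vj}-\tilde p_{vj})|\le\eta d_v/4$ in each group. Here $F_{vj}$ is the win frequency of $v$ in the batch it owns for round $t$.

When no rule applies, the components become blocks. After the last round, discard $E_{\ell+1}$. Let $H$ be the union of all blocks, which are edge-disjoint.

**3. Estimate within blocks.** Let $Y_*$ and $Y_1,\dots,Y_\ell$ be obtained from $y$ by replacing $p_e$ with the win frequencies of the main and correction batches, respectively. Set
$$\hat\theta^B=\tilde\theta^B+\Gamma Y_*+\sum_{j=2}^\ell\Psi_j(Y_1,\dots,Y_j).$$

**4. Combine blocks.** Let $\hat\theta$ minimize $\sum_B\sum_{e\in B}\tilde c_e(\nabla_ez-\nabla_e\hat\theta^B)^2$ over $z\in\mathbb R^n$.

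**5. Remove poorly determined items.** Let $\tilde R$ denote resistance in $(H,\tilde c)$, infinite between components. Use the given $u$ in case (c), and $u=\exp(\tilde\theta)$ otherwise. Choose $o$ to maximize $\sum_{j:\tilde R_{oj}\le2\tau k}u_j^2$, and let $S=\{j:\tilde R_{oj}\le6\tau k\}$. Output $\hat w_j=e^{\hat\theta_j}$ on $S$ and $\hat w_j=0$ elsewhere.

---

### 2.1. Polynomial time solvability

We count real arithmetic operations. Step 1 is a concave maximization over a box. Every action in Step 2 removes a working edge.

For Step 3, compute (2) on all intervals of $1,\dots,\ell$ in order of length. For each interval, edge and $r$, store the sum over $r$-part divisions of the products of edge differences. These sums satisfy a recursion in the last part. This takes $O(\ell^4|E|)$ operations, plus $O(\ell^2)$ Laplacian solves per block. Steps 4 and 5 use one pseudoinverse.

### 2.2. Main innovation in the proof

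Several ingredients are established tools:

- Estimating a Taylor expansion from independent batches is standard in functional estimation (Nemirovski, 2000; Robins et al., 2008; Koltchinskii & Li, 2023).
- Recursive sparse cuts give the usual expander decomposition (Kannan et al., 2004; Spielman & Teng, 2011).
- The pilot bound is a standard Hellinger argument (Wong & Shen, 1995).
- The lower bound uses moment matching (Lepski et al., 1999). Aiyer and Shao (2026) applied this method to BTL comparisons with heterogeneous users.

The difficulty here is that the pilot is accurate only on average. The conductances used to find the blocks may be badly wrong in unknown places, and deleting one vertex changes the tests at its neighbors.

Giving each endpoint its own batch solves this. A vertex's test data affect the process only when that vertex is deleted, so they can be reused throughout a round. The argument is in the spirit of leave-one-out analysis (Chen et al., 2019). Each deletion is then charged to the Hellinger error of the pilot.

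In the lower bound, the edge odds cannot be chosen independently, since they must be consistent around every cycle. We therefore match moments between measures supported on two different level sets of a product of odds.

## 3. Three examples

**The form of the rate.** The proofs of Hendrickx et al. (2020) lead to ${\rm Tr}(J^\dagger)/\|w\|_2^2$, where $J={\rm diag}(w)^{-1}L\,{\rm diag}(w)^{-1}$. If $P$ is the projection onto $w^\perp$, then $J^\dagger=P\,{\rm diag}(w)L^\dagger{\rm diag}(w)P$. Hence
$$\frac{{\rm Tr}(J^\dagger)}{\|w\|_2^2}=\sum_i\pi_i(\mathbf e_i-\pi)^TL^\dagger(\mathbf e_i-\pi)=T(w).$$

The version of their paper available to us identifies $J$ with the Laplacian $L_\gamma$ having edge weights $(w_i+w_j)^{-2}$. The two matrices agree off the diagonal, but in general not on it. On a path with weights $(1,1/b,1)$ we have $T\asymp b$, and on a single edge with weights $(1,1/b)$ we have $T\asymp1/b$. In both cases ${\rm Tr}(L_\gamma^\dagger)/\|w\|_2^2\asymp1$. We therefore read their theorems and conjecture with $T(w)$.

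**A hidden best item.** Take a path with weights $(1,x^3,x^2)$, and its mirror image. Fix $k$ and let $x\to0$. Both $T$ and $\beta$ tend to zero. In both instances the middle item loses every comparison with probability tending to one, although the two weight vectors become orthogonal. So for small $\delta$, no estimator satisfies (1) without some assumption such as (a)–(c).

**Groups linked only by rare upsets.** Take $k=n$ and two cliques, each containing $n/3$ items of weight one. Join every remaining item to both cliques. Give half of these items weight $n^{-3/2}$, and give the rest arbitrary smaller weights.

Between the cliques $R_{ij}/k\asymp n^{-3/2}$, as a cut and a uniform flow show. For fixed $\varepsilon$, $\delta=n^{-3}$ and large $n$, all pairs of clique items are resolved. Thus $\beta=O(n^{-3})=o(T/k)$.

Case (b) also holds. Indeed, $h^2(p_e,p'_e)\gtrsim c_e\min\{1,(\nabla_e(\theta'-\theta))^2\}$. By Dirichlet's principle, $\sum_eh^2(p_e,p_e')\le K$ forces the clique weights in $w'$ to be asymptotically equal. It then forces all other weights to be negligible.

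The risk is therefore at most $(1+\varepsilon+o(1))T/k$. Yet each linking edge shows an upset with probability at most $n^{-1/2}$. If one of the weights is small enough, the MLE fails to exist with high probability.

## 4. Conclusions

The Cramér-Rao rate for pairwise comparisons can be attained without bounding the weight ratios. For a given pair, Fisher information of order $n$ suffices up to logarithmic factors, and no smaller power of $n$ suffices in general.

We have not optimized the exponent in $K$, which is far too large for practical use. It remains open to find the exact logarithmic factors, and to combine our guarantee with the nearly linear running time of Hendrickx et al. (2020).

## A. Proof of Theorem 1

We first show that the blocks are reliable and retain nearly all the information. We then expand the error of $\hat\theta$ and convert the expansion into a bound on the sine.

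### A.1. Notation

By taking $C_0$ large, we may assume that $\ell$ exceeds any absolute constant and that $2^{\ell}$ exceeds any fixed power of $nk\ell/\delta$. Also $1/\ell\le\tau$. Until the final proof we assume $s\ge1$, so that $s\le k\le2\ell^3s$.

On a block we use $\langle x,x'\rangle=\sum_vd_vx_vx'_v$, with norm $\|\cdot\|_d$. A block is *good* if
$$\lambda_2(D^{-1}\tilde L_B)\ge\ell^{-2},\qquad s\min_vd_v\ge\ell^{42},\qquad \|y\|_\infty\le\eta,$$
where $\lambda_2$ is the second smallest eigenvalue.

We use Bernstein's inequality in the following form. Consider a sum of independent centered variables, each bounded by $M$ in absolute value, with total variance at most $v$. Its absolute value is at most $\sqrt{2v\ell}+M\ell$ with probability at least $1-2e^{-\ell}$.

We also use three facts about networks (Lyons & Peres, 2016):

- Effective resistance is a metric.
- The potentials of a unit current from $i$ to $j$ lie in an interval of length $R_{ij}$.
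- Dirichlet's principle: $1/R_{ij}$ is the minimum of $\sum_ec_e(\nabla_ef)^2$ over $f\in[0,1]^n$ with $f_i=1$ and $f_j=0$.

Finally, for $h=h(p,\tilde p)$, $c=p(1-p)$ and $\tilde c=\tilde p(1-\tilde p)$,
$$|p-\tilde p|\le3h\sqrt{\tilde c}+h^2,\qquad c\le3(\tilde c+h^2). \tag{3}$$
To see this, assume by symmetry that $\tilde p\le1/2$. Then $|p-\tilde p|\le h(2\sqrt{\tilde p}+h)$ and $\tilde p\le2\tilde c$. The second inequality follows from $|c-\tilde c|\le|p-\tilde p|$.

### A.2. The pilot and the blocks

**Lemma 3.** *With probability at least $1-\delta/4$,*
$$\max_e\, s\,h^2(F_e^0,p_e)\le\ell,\qquad s\sum_{e\in E}h^2(\sigma(\nabla_e\tilde\theta),p_e)\le13n\ell .$$

*Proof.* The Kullback-Leibler divergence dominates $h^2$. By Chernoff's bound, the first claim fails with probability at most $2|E|e^{-\ell}$.

For the second claim, sort the coordinates of $\theta$ and shorten each consecutive gap that exceeds $\ell$ to length $\ell$. Every pairwise difference either is unchanged or keeps its sign and has magnitude at least $\ell$. Translate the minimum to zero and round down. This gives a point $\theta^\circ$ of the grid $(e^{-\ell}\mathbb Z\cap[0,n\ell])^n$ with $|p_e^\circ-p_e|\le2e^{-\ell}$ for every edge. The laws of the pilot batch under $\theta$ and $\theta^\circ$ are within $kn^2e^{-\ell}$ in total variation.

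The rounding in Step 1 changes the log-likelihood by at most $s|E|e^{-\ell}\le1/2$. So the likelihood ratio of $\tilde\theta$ to $\theta^\circ$ is at least $e^{-1}$.

Under $\theta^\circ$, the square root of the likelihood ratio of a fixed grid point $\theta'$ has expectation
$$\prod_e\big(1-\tfrac12h^2(p'_e,p_e^\circ)\big)^s\le\exp\Big(-\frac s2\sum_eh^2(p'_e,p_e^\circ)\Big).$$
The grid has at most $e^{2n\ell}$ points. Markov's inequality and a union bound give $s\sum_eh^2(\sigma(\nabla_e\tilde\theta),p_e^\circ)\le6n\ell$, except with probability $e^{1/2-n\ell}$. Transfer this event to $\theta$. The claim follows from the triangle inequality for $h$ and the bound $h^2(p_e^\circ,p_e)\le4e^{-\ell}$. ∎

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$, determined by the pilot and test batches, on which the conclusions of Lemma 3 hold, every block is good, and*
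$$\sum_{e\notin H}kc_e\le W. \tag{4}$$

*Proof.* Condition on a pilot batch satisfying Lemma 3.

*One-edge blocks.* Such a block has normalized gap $2$ and satisfies the degree condition by construction. By (3),
$$\|y\|_\infty=|p_e-\tilde p_e|/\tilde c_e\le3\ell^{-41/2}+\ell^{-41}\le\eta.$$
For an edge of $E_1$, applying (3) with $\tilde p=F_e^0$ gives $kc_e\le6\ell^3(\ell^{42}+\ell)<K$. All discarded edges are in $E_1$, so for (4) it remains to prove the bound $Kn$.

*Validity of the tests.* Fix a round and a vertex $v$. Consider a modified run of that round in which rule (iii) is disabled at $v$. It visits at most $n^2$ working sets, and these are independent of the batches that $v$ owns in this round. The actual run agrees with it up to and including the first working set at which (iii) is applied to $v$. After that, $v$ is isolated. It therefore suffices to control the test on the working sets of the modified run.

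Condition on one such set with $sd_v\ge\ell^{42}$, and fix one of the two groups. For the group with $\tilde p_{vj}\le1/2$, let $Z$ be the sum of the win frequencies of $v$. For the other group, let $Z$ be the sum of its loss frequencies. Let $\mu$ and $\tilde\mu$ be the true and pilot means of $Z$, and put $a=|\mu-\tilde\mu|$.

We have $\tilde\mu\le2d_v$ and ${\rm Var}\,Z\le\mu/s\le(2d_v+a)/s$. Bernstein's inequality gives, except with probability $2e^{-\ell}$,
$$|Z-\mu|\le2\sqrt{d_v\ell/s}+\frac a4+\frac{3\ell}s\le\frac a4+\frac{\eta d_v}8. \tag{5}$$
A union bound over rounds, vertices, working sets and groups costs at most $4\ell n^3e^{-\ell}\le\delta/4$. Let $\mathcal E$ be the event that Lemma 3 and all these inequalities hold.

If a group passes, then $|Z-\tilde\mu|\le\eta d_v/4$, and (5) gives $a\le\eta d_v/2$. Every vertex of a final block passes in both groups, so $|y_v|\le\eta$. Since rules (i) and (ii) do not apply to a final block, it is good.

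*Cost of rule (iii).* If a group fails, (5) gives $a>\eta d_v/10$. Let $z_v$ be the sum of $h^2(\tilde p_e,p_e)$ over the edges then discarded. By (3) and Cauchy-Schwarz,
$$\eta d_v/10<3\sqrt{d_vz_v}+z_v,\qquad\text{so}\qquad d_v\le1600\eta^{-2}z_v.$$
No edge is discarded twice. By Lemma 3, the total $\tilde c$-weight discarded by this rule is at most $20800\,n\ell^{41}/s$.

*Cost of rule (i).* This rule applies at most once to each vertex in each round. It discards total weight at most $n\ell^{43}/s$.

*Cost of rule (ii).* Charge each cut to the vertices on its side with fewer vertices, in proportion to their degrees. In one round a vertex is charged at most $\log_2n$ times, and its degree never increases. The weight of $E_{t+1}$ is therefore at most $2\sqrt2\,\ell^{-1}\log_2n\le1/2$ times that of $E_t$. Thus $E_{\ell+1}$ has weight at most $2^{-\ell}n^2\le1/s$.

Altogether $s\sum_{e\notin H}\tilde c_e\le2n\ell^{43}$. By (3) and Lemma 3,
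$$\sum_{e\notin H}kc_e\le6\ell^3(2n\ell^{43}+13n\ell)\le Kn.\qquad∎$$

From now on we condition on pilot and test batches in $\mathcal E$. The blocks and the set $S$ are then fixed.

### A.3. Decomposing the error

**Lemma 5.** *On a good block, for either norm $\|\cdot\|\in\{\|\cdot\|_d,\|\cdot\|_\infty\}$ and any $i\le j$,*
$$\|\Psi_j(x_1,\dots,x_j)\|\le\ell^{7j}\|x_i\|\prod_{i'\ne i}\|x_{i'}\|_\infty. \tag{6}$$
*Up to an additive constant, $\theta=\tilde\theta^B+\sum_{j\ge1}\Psi_j(y,\dots,y)$ on the block. Moreover, $|\log(c_e/\tilde c_e)|\le\ell^{-12}$ on its edges.*

*Proof.* We first bound $\Gamma$. Its norm for $\|\cdot\|_d$ is at most $\ell^2$. The matrix $P=I-\frac12D^{-1}\tilde L_B$ is stochastic, its spectrum on $X$ lies in $[0,1-\ell^{-2}/2]$, and $\Gamma=\frac12\sum_{t\ge0}P^t$ on $X$. Since $\sum_vd_v\le n^2$ and $d_v\ge1/k$,
$$\|P^tx\|_\infty\le\min\{1,\ n\sqrt k\,e^{-t/(2\ell^2)}\}\,\|x\|_\infty\qquad(x\in X).$$
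Summing over $t$ shows that $\Gamma$ has norm at most $\ell^3$ in both norms.

Next we bound $Q_r$. For complex $|z|\le1/2$,
$$\sigma(\nabla_e\tilde\theta^B+z)-\tilde p_e=\frac{\tilde c_e(e^z-1)}{1+\tilde p_e(e^z-1)}$$
has modulus at most $2\tilde c_e$, because $|e^z-1|\le0.65$. By Cauchy's estimate, its $r$th Taylor coefficient has modulus at most $2^{r+1}\tilde c_e$. This bound holds however lopsided the edge is. It follows that
$$|Q_r(x_1,\dots,x_r)_v|\le4^r\Big(|x_{i,v}|+\sum_{v'\sim v}\frac{\tilde c_{vv'}}{d_v}|x_{i,v'}|\Big)\prod_{i'\ne i}\|x_{i'}\|_\infty .$$
Averaging over neighbors is a contraction in both norms. Hence $\|Q_r(x_1,\dots,x_r)\|\le8^r\|x_i\|\prod_{i'\neq i}\|x_{i'}\|_\infty$.

Unrolling (2) expresses $\Psi_j$ as a sum over plane rooted trees with $j$ leaves, in which every internal node has at least two children. Such a tree has at most $2j-1$ nodes, so there are at most $16^j$ of them. Each node contributes one factor $\Gamma$, and the numbers of children sum to at most $2j-2$. Use the chosen norm along the path from leaf $i$ to the root, and the supremum norm elsewhere. The resulting constant is at most $(16\cdot64\,\ell^6)^j\le\ell^{7j}$, which proves (6).

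Let $x=\sum_j\Psi_j(y,\dots,y)$. By (6), the supremum norms of the terms sum to at most $2\ell^{-13}$. Absolute convergence lets us sum (2) over $j$, which gives $x=\Gamma y-\Gamma\sum_{r\ge2}Q_r(x,\dots,x)$. Multiplying by $\tilde L_B$ and summing the Taylor series yields
$$\sum_{e\in B}\big[\sigma(\nabla_e(\tilde\theta^B+x))-\sigma(\nabla_e\theta)\big]m_e=0.$$

Take the Euclidean inner product with $\tilde\theta^B+x-\theta$. Since $\sigma$ is strictly increasing, all edge differences of this vector vanish, so it is constant on the block. Finally, $|(\log\sigma')'|\le1$ gives $|\log(c_e/\tilde c_e)|\le|\nabla_ex|\le4\ell^{-13}\le\ell^{-12}$. ∎

Let $\tilde L=\sum_B\tilde L_B$. Fix a vector $g$ in its range, and put
$$V=\tilde L^\dagger g,\qquad \rho=g^TV,\qquad \phi^B=D^{-1}\tilde L_BV,$$
where $D$ is the degree matrix of $B$. Normalized Laplacians have eigenvalues at most two, so
$$\sum_B\|\phi^B\|_d^2\le2\sum_BV^T\tilde L_BV=2\rho. \tag{7}$$

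**Lemma 6.** *Let $F_e^*$ be the win frequency in the main batch. Then $g^T(\hat\theta-\theta)=\xi+\zeta_1+\zeta_2$, where*
$$\begin{aligned}
\xi&=\sum_{e\in H}(\nabla_eV)(F_e^*-p_e),\\
\zeta_1&=\sum_B\sum_{j=2}^\ell\big\langle\phi^B,\ \Psi_j(Y_1,\dots,Y_j)-\Psi_j(y,\dots,y)\big\rangle,\\
\zeta_2&=-\sum_B\sum_{j>\ell}\big\langle\phi^B,\ \Psi_j(y,\dots,y)\big\rangle .
\end{aligned}$$

*Proof.* The normal equations of Step 4 are $\tilde L\hat\theta=\sum_B\tilde L_B\hat\theta^B$. Hence
$$g^T(\hat\theta-\theta)=\sum_B\langle\phi^B,\hat\theta^B-\theta\rangle.$$
Substitute Step 3 and Lemma 5, noting that $\phi^B$ is orthogonal to constants. The first-order term of block $B$ is $V^T\tilde L_B\Gamma(Y_*-y)=V^TD(Y_*-y)$, and these terms sum to $\xi$. ∎

### A.4. Analyzing the error terms

The term $\xi$ is the sampling error of the linearized problem. The term $\zeta_1$ is the noise introduced by the correction, and $\zeta_2$ is the remaining bias. We show that the last two are negligible.

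**Lemma 7.** *Fix vectors $f^B$ on the blocks, and put $\|f\|^2=\sum_B\|f^B\|_d^2$. For each correction batch $i$, with probability at least $1-2e^{-\ell}$,*
$$\Big|\sum_B\langle f^B,Y_i^B-y^B\rangle\Big|\le3\|f\|\sqrt{\ell/s}.$$

*Proof.* The sum equals $\sum_B\sum_{e\in B}(\nabla_ef^B)(F_e-p_e)$, where $F_e$ is the win frequency in batch $i$. The blocks are edge-disjoint and $c_e\le2\tilde c_e$, so its variance is at most $4\|f\|^2/s$. By the degree condition, one comparison contributes at most $2\ell^{-21}\|f\|/\sqrt s$ in absolute value. Apply Bernstein's inequality. ∎

**Proposition 8.** *We have ${\rm Var}\,\xi\le(1+\tau)\rho/k$. With probability at least $1-\delta/(2n)$,*
$$|g^T(\hat\theta-\theta)-\xi|\le\ell^{-2}\sqrt{\rho/k}. \tag{8}$$

*Proof.* The variance equals $\sum_{e\in H}c_e(\nabla_eV)^2/k_*$. The first claim follows from Lemma 5 and the bound on $k_*$.

Apply Lemma 7 with $f^B=\mathbf e_v/d_v$ on one block and zero on the others. There are at most $n^2$ pairs $(v,B)$. So, except with probability $2\ell n^2e^{-\ell}$, we have $\|Y_i\|_\infty\le\eta+3\ell^{-41/2}\le2\eta$ for every correction batch and every block.

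Now replace the arguments in $\zeta_1$ one at a time. This gives $\zeta_1=\sum_{i=1}^\ell\sum_B\langle\phi^B,M_i^B(Y_i-y)\rangle$, where
$$M_i^Bx=\sum_{j=\max(2,i)}^\ell\Psi_j(Y_1,\dots,Y_{i-1},x,y,\dots,y).$$
The linear map $M_i^B$ depends only on earlier correction batches. When these satisfy the bound $2\eta$, Eq. (6) bounds its operator norm for $\|\cdot\|_d$ by
$$\sum_{j\ge2}\ell^{7j}(2\eta)^{j-1}\le4\ell^{-6}.$$

Condition on the earlier batches, and apply Lemma 7 to $f^B=(M_i^B)^*\phi^B$. Sum over $i$ and use (7). With an additional failure probability of at most $2\ell e^{-\ell}$,
$$|\zeta_1|\le12\ell^{-5}\sqrt{2\rho}\sqrt{\ell/s}\le24\ell^{-3}\sqrt{\rho/k}.$$

The volumes of the blocks sum to at most $n^2$. Hence (6), (7) and Cauchy-Schwarz give
$$|\zeta_2|\le2n\,\ell^{-13\ell}\sqrt{2\rho}\le\ell^{-3}\sqrt{\rho/k}.$$
These bounds imply (8). The total failure probability is at most $2\ell(n^2+1)e^{-\ell}\le\delta/(2n)$. ∎

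*Proof of Theorem 1.* The loss is at most one, so we may assume that $\beta\le1/25$ and $(1+\varepsilon)T/k\le1$.

*Resolved pairs keep their resistance.* Let $R^H$ denote resistance in $(H,c)$. Insert the minimizer of Dirichlet's principle for $H$ into the principle for $G$. By (4), this gives $k/R_{ij}\le k/R^H_{ij}+W$. Together with Lemma 5, it follows that
$$\tilde R_{ij}\le(1+2\tau)R_{ij}\qquad\text{whenever }k/R_{ij}\ge W/\tau. \tag{9}$$
In particular, every resolved pair has $\tilde R_{ij}\le2\tau k$.

If $s=0$, then $k<K$, and $k/R_{ij}\le\sum_{e\ni i}kc_e\le W$ for $i\ne j$. So (9) holds vacuously for distinct items. The rest of the proof covers this case too, with $S$ a single item and $g_i=0$.

*The set $S$ contains most of the mass.* By averaging, there is an item $o^*$ for which $N=\{j:(o^*,j)\text{ is resolved}\}$ has $\pi(N)\ge1-\beta$. Normalize $u$ to unit length. We claim that $\sum_{j\in N}u_j^2>1/2$.

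In case (a) this is immediate, because $N$ contains every item. In case (b), Lemma 3 gives
$$\sum_eh^2(\sigma(\nabla_e\tilde\theta),p_e)\le26n\ell^4/k<\Delta(w),$$
so $|\sin(u,w)|\le1/2$, as in case (c). In these two cases, the restriction of $u$ to the complement of $N$ has norm at most $1/2+\sqrt\beta\le0.7$. This proves the claim.

The ball of radius $2\tau k$ around $o^*$ contains $N$. By the choice of $o$, the ball of the same radius around $o$ also has $u^2$-mass above $1/2$, so it meets $N$. The triangle inequality gives $N\subseteq S$. Thus $\pi(S)\ge1-\beta$, and $S$ has $\tilde R$-diameter at most $12\tau k$.

*Passing to the sine.* Let $\bar\pi$ be $\pi$ conditioned on $S$, and put $g_i=\mathbf e_i-\bar\pi$ for $i\in S$. These vectors lie in the range of $\tilde L$, because $S$ lies in one component of $H$. Scaling $\hat w$ by $\exp(-\bar\pi^T(\hat\theta-\theta))$ shows that
$$\sin^2(\hat w,w)\le\beta+\sum_{i\in S}\pi_i\big(e^{g_i^T(\hat\theta-\theta)}-1\big)^2. \tag{10}$$

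Let $V_i,\rho_i,\xi_i$ be the quantities associated with $g_i$. The vector $g_i$ is an average of vectors $\mathbf e_i-\mathbf e_j$ with $j\in S$. Hence $\rho_i\le12\tau k$ and $|\nabla_eV_i|\le12\tau k$ on $H$. So $\xi_i$ is a sum of independent centered variables bounded by $M=13\tau$, with total variance $v_i\le(1+\tau)\rho_i/k\le13\tau$.

Apply the inequalities $\frac12e^{-|x|}x^2\le e^x-1-x\le\frac12e^{|x|}x^2$ to each summand. They give
$$Ee^{2\xi_i}\le\exp(2e^{2M}v_i),\qquad Ee^{\xi_i}\ge1+\tfrac12e^{-M}v_i.$$
Consequently $E(e^{\xi_i}-1)^2\le(1+O(\tau))\rho_i/k$, with an absolute implied constant.

Let $\mathcal E'$ be the event that (8) holds for every $g_i$. It has probability at least $1-\delta/2$. The inequality $|e^{\xi+\zeta}-1|\le e^{|\zeta|}|e^\xi-1|+|e^\zeta-1|$ and Minkowski's inequality give
$$E\Big[\mathbf 1_{\mathcal E'}\big(e^{g_i^T(\hat\theta-\theta)}-1\big)^2\Big]\le(1+O(\tau))\frac{\rho_i}k. \tag{11}$$

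It remains to sum the $\rho_i$. Use (9) for resolved pairs and the diameter bound for the others:
$$\sum_{i\in S}\pi_i\rho_i=\frac1{\pi(S)}\sum_{\substack{i<j\\ i,j\in S}}\pi_i\pi_j\tilde R_{ij}\le\frac{(1+2\tau)T+6\tau k\beta}{1-\beta}. \tag{12}$$

Combine (10)–(12), and bound the loss by one outside $\mathcal E\cap\mathcal E'$. For $C_0$ large enough,
$$E\big[\sin^2(\hat w,w)\big]\le\beta+\frac{(1+\varepsilon)T/k+\beta}{1-\beta}+\delta\le(1+\varepsilon)\frac Tk+25\beta+\delta.\qquad∎$$

## B. Proof of Theorem 2

We connect two strong items through many parallel paths of lopsided comparisons. Together the paths carry a large amount of Fisher information. We then randomize their internal weights so that the ratio of the two strong items affects the law of the data only at high order in the upset probabilities.

For even $J$, define
$$\Sigma_a^J=\Big\{\mu\in(0,\infty)^J:\ \prod_{j\text{ odd}}\mu_j=e^a\prod_{j\text{ even}}\mu_j\Big\}.$$

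**Lemma 9.** *For every integer $m\ge1$, there are an even $J$ and finitely supported probability measures $\nu_0$ on $\Sigma_0^J$ and $\nu_1$ on $\Sigma_{1/10}^J$ whose moments of total degree at most $m$ agree.*

*Proof.* First take $J_0=2(m+1)$. The set $\Sigma_0^{J_0}$ is a group under coordinatewise multiplication, and monomials are characters of this group.

Two distinct monomials agree on the group only if their exponents differ by a nonzero integer multiple of $(1,-1,\dots,1,-1)$. One of them must then have degree at least $m+1$. So the monomials of degree at most $m$ are distinct characters, and are therefore linearly independent.

Let $\Phi(\mu)$ list the nonconstant ones. By linear independence, $\Phi(\Sigma_0^{J_0})$ lies in no affine hyperplane. Choose finitely many points whose images are the vertices of a full-dimensional simplex. The uniform measure on these points has its moment vector in the interior of the simplex.

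Multiply the first coordinate of each point by $e^a$. This moves the uniform measure to $\Sigma_a^{J_0}$. For small $a$, its moment vector stays inside the simplex. It is therefore also the moment vector of a probability measure on the original points.

Take $a=1/(10q)$ with $q$ a sufficiently large integer. Concatenating $q$ independent copies of each of the two measures proves the lemma, with $J=qJ_0$. ∎

Choose $M\ge1$ so that both measures are supported in $[1/M,M]^J$.

**Lemma 10.** *Let $0<\lambda\le1/(2JM)$. Draw $\mu$ from $\nu_i$, and then draw $J$ independent binomial variables, each with $k$ trials, with success odds $o_j=\lambda\mu_j/k$. Let $P_i$ be their joint law. Then*
$$\|P_0-P_1\|_{\rm TV}\le e^{3/2}(2JM\lambda)^{m+1}.$$

*Proof.* Given $\mu$, an outcome $x$ has probability
$$\prod_{j=1}^J\binom k{x_j}o_j^{x_j}(1+o_j)^{-k}.$$
Expand this as a power series in the $o_j$. By Lemma 9, the terms of total degree at most $m$ have equal expectations under $\nu_0$ and $\nu_1$.

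Put $\bar o=\lambda M/k$. Summed over all $x$, the absolute values of the terms of degree $r$ are at most the coefficient of $z^r$ in
$$\Big(\frac{1+z\bar o}{1-z\bar o}\Big)^{kJ}.$$
This series has nonnegative coefficients. At $z=1/(2JM\lambda)\ge1$, its value is at most $e^{3kJz\bar o}=e^{3/2}$. So under either measure, the terms of degree above $m$ contribute at most $e^{3/2}z^{-(m+1)}$ in total. ∎

*Proof of Theorem 2.* Set $m=\lceil2/\alpha\rceil$ and $\lambda=n^{-\alpha/2}$, and take $J$ and $M$ as above. Implied constants below depend only on $\alpha$.

*The instances.* Join item 1 to item 3, and item 2 to item 4. Join item 3 to item 4 by $N=\lfloor(n-4)/J\rfloor$ internally disjoint paths of length $J$. Under hypothesis $i\in\{0,1\}$, put
$$w_1=1,\qquad w_2=e^{i/10},\qquad w_3=1/n,\qquad w_4=e^{i/10}/n.$$

Independently for each path $v_0=3,v_1,\dots,v_J=4$, draw $\mu$ from $\nu_i$ and set
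$$\frac{w_{v_j}}{w_{v_{j-1}}}=\begin{cases}\lambda\mu_j/k,& j\text{ odd},\\ k/(\lambda\mu_j),& j\text{ even}.\end{cases}$$
These ratios multiply to $e^{i/10}=w_4/w_3$, so the weights are consistent. Let $\mathcal W$ be the finite set of all weight vectors obtained in this way.

Every weight other than $w_1$ and $w_2$ is $O(1/n)$. These other coordinates therefore have total squared norm $O(1/n)$. For large $n$, every $w\in\mathcal W$ lies within $30^\circ$ of $u=\mathbf e_1+\mathbf e_2$.

*The value of $T$.* Each path edge has $kc_e\asymp\lambda$, and the two other edges have $kc_e\ge k/(4n)\ge n/4$. By the series and parallel laws,
$$R_{12}/k=O\big(1/(n\lambda)\big),\qquad R_{1j}/k=O(1/\lambda)\quad\text{for all }j.$$
The triangle inequality gives $T\le\sum_j\pi_jR_{1j}$. Since $\pi_j=O(n^{-2})$ for $j\ge3$, for large $n$ we obtain
$$T(w)/k=O\big(1/(n\lambda)\big)\le n^{-1+\alpha}.$$

*Indistinguishability.* The outcomes on the edges $(1,3)$ and $(2,4)$ have the same law under both hypotheses. The paths are independent. On each path, the numbers of upsets have the law described in Lemma 10. So the total variation distance between the two laws of the data is at most
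$$Ne^{3/2}(2JM\lambda)^{m+1}=O(n^{-\alpha/2}).$$

The angle between $(1,1)$ and $(1,e^{1/10})$ exceeds $0.049$. For large $n$, weight vectors from different hypotheses therefore make an angle of at least $0.04$. An estimate whose line is at angle less than $0.02$ from the truth thus identifies the hypothesis.

Every test has average error probability at least $\frac12(1-O(n^{-\alpha/2}))$. Hence, for large $n$, every estimator satisfies
$$\max_{w\in\mathcal W}E\big[\sin^2(\hat w,w)\big]\ge\tfrac12\big(1-O(n^{-\alpha/2})\big)\sin^2(0.02)\ge10^{-4}.\qquad∎$$
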